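# How Often Can a Network Jump?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Temporal-Difference Lasso of Kolar and Xing estimates the neighborhood of a node in a piecewise constant Gaussian graphical model from one observation per time point. We ask how long the network must stay constant for its $\ell_2$ fusion penalty to recover the jumps. For small noise and a negligible sparsity penalty, we prove that there is a sharp threshold, proportional to the number $d$ of potential neighbors, for arbitrary well-conditioned covariates. For uncorrelated covariates we compute it exactly. The first and last blocks need $(\frac12+\frac\pi4)d$ samples. A block between two jumps needs $(\psi/\sin\psi)\,d$ samples, where $e^{\psi\tan(\psi/2)}\cos\psi$ equals the cosine of the angle between the jumps. Above the threshold, recovery is exact without noise and stable with noise. Below it, the error stays bounded away from zero for every value of the fusion parameter.

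## 1 Introduction

A network that changes over time is often observed only once at each time point. Estimation is then possible only because the network stays the same for a while, so it is natural to ask how short that while can be.

Consider $n$ independent centered Gaussian vectors in $\mathbb R^p$ whose distribution is constant on each of $B$ unknown blocks $\mathcal B^j=\{T_{j-1},\dots,T_j-1\}$, where $1=T_0<\dots<T_B=n+1$. Fix a node $a$. Let $y_i$ be its value at time $i$, and let $x_i\in\mathbb R^d$, $d=p-1$, hold the values of the other nodes. Then
$$y_i=\langle x_i,\theta^j\rangle+\epsilon_i,\qquad x_i\sim\mathcal N(0,\Sigma^j),\quad \epsilon_i\sim\mathcal N(0,\sigma_j^2),\qquad i\in\mathcal B^j,\tag{1}$$
with $\epsilon_i$ independent of $x_i$. The support of $\theta^j$ is the neighborhood of $a$ on block $j$. The Temporal-Difference Lasso (TD-Lasso) of Kolar and Xing (2010) fits a separate coefficient vector at each time and penalizes the $\ell_2$ norms of successive differences. Its predecessor TESLA (Ahmed and Xing, 2009) used $\ell_1$ norms.

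The guarantees of Kolar and Xing keep $p$ fixed, assume control of the estimated number of blocks, and require blocks much longer than $p\log n$ when the jumps are bounded. Gibberd and Roy (2017) allow growing dimension in a likelihood version, and also assume that the number of blocks is estimated correctly. Ohlsson et al. (2010) and Qian and Su (2016) use the same fusion penalty in regression. Bleakley and Vert (2011) analyze it when the entire vector is observed at each time, and Hand and Joshi (2016) give sufficient conditions for a related noiseless program for unordered data. For $n$ proportional to $d$, Arpino et al. (2025) and Arpino and Venkataramanan (2026) obtain precise asymptotics for different estimators, based on message passing and on sample weighting. To our knowledge, no sharp condition is known for the fusion penalty in model (1).

The usual theory of convex phase transitions (Donoho and Tanner, 2009; Amelunxen et al., 2014) does not supply one, because it requires a uniformly oriented null space. Here there are $nd$ unknowns, and each of the $n$ measurements involves its own $d$ of them.

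We find the threshold by reducing the problem to an extremal problem for electrical ladder networks, which we solve exactly when $\Sigma^j=I$. An oracle that knows the partition needs $d$ samples per block to determine unrestricted coefficients. For uncorrelated covariates, the fusion penalty needs between $d$ and $1.728\,d$, without knowing even the number of blocks. In contrast, exact recovery by $\ell_1$ fusion needs a block length exponential in the number of coefficients that change.

The estimator and the ladders are described in §2, and the results are stated in §3. After numerical values in §4 and a discussion in §5, the proofs follow in §6, with technical lemmas in the Appendix.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $e_k$ for standard basis vectors, and a prime on a vector or matrix for its transpose. We set $\beta_i=\theta^j$ for $i\in\mathcal B^j$ and $\sigma=\max_j\sigma_j$. Positive constants $c,C$ may vary between occurrences. They depend only on the constants in §3.1 and on the margin $\eta$ below. "With high probability" (w.h.p.) means with probability tending to one as $d\to\infty$, uniformly over the allowed parameters.

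## 2 Temporal-Difference Lasso as a shortest path

For $b=(b_1,\dots,b_n)$ let $\mathrm{TV}(b)=\sum_i\|b_{i+1}-b_i\|$. The TD-Lasso is
$$\hat\beta\in\arg\min_b\ \sum_i(y_i-\langle x_i,b_i\rangle)^2+2\lambda_1\mathrm{TV}(b)+2\lambda_2\sum_i\|b_i\|_1 .\tag{2}$$
Its constrained form, corresponding to $\lambda_2=0$ and $\lambda_1\downarrow0$, is
$$\min_b\ \mathrm{TV}(b)\quad\text{subject to}\quad\langle x_i,b_i\rangle=y_i\ \text{ for all }i.\tag{3}$$
This is the shortest path that meets $n$ random hyperplanes in order.

Let $u^j=(\theta^{j+1}-\theta^j)/\|\theta^{j+1}-\theta^j\|$ be the direction of the $j$-th jump, and put $u^0=u^B=0$. Given samples $x_1,\dots,x_m$, a *walk from $u$ to $v$* with coefficients $r\in\mathbb R^m$ is a sequence satisfying
$$z_0=u,\qquad z_i=z_{i-1}+r_ix_i/\sqrt d,\qquad z_m=v.$$
A dual certificate for $\beta$ in (3) consists, on each block $j$, of a walk from $u^{j-1}$ to $u^j$ that stays in the unit ball. The following deterministic objects decide when such a walk exists.

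### 2.1 Ladders

A *ladder* $(w,V)$ has $K\ge2$ nodes, resistances $w_1,\dots,w_{K-1}>0$ between consecutive nodes, and conductances $V_1,\dots,V_K>0$ to the ground. Write $V=\mathrm{diag}(V_k)$ and $R=\sum_kw_k$. Let $L$ be the Laplacian defined by $h'Lh=\sum_k(h_{k+1}-h_k)^2/w_k$.

Let $\Sigma$ have eigenvalues $\phi_1,\dots,\phi_d$, let $u,v\in\mathbb R^d$, and put $q=e_K\otimes v-e_1\otimes u$. Define
$$F=q'(L\otimes I+V\otimes\Sigma)^{-1}q,\qquad A=\frac1d\sum_{l=1}^d\mathrm{df}(\phi_l),\qquad \mathrm{df}(t)=\mathrm{tr}\big(tV(L+tV)^{-1}\big).$$
By Thomson's principle (Doyle and Snell, 1984; see (K4) in the Appendix),
$$F=\min_{z_0=u,\ z_K=v}\ \sum_{k=1}^{K-1}w_k\|z_k\|^2+\sum_{k=1}^K\frac{\|\Sigma^{-1/2}(z_k-z_{k-1})\|^2}{V_k}.\tag{4}$$
We call the ladder an *obstruction* if $F>R$, and define
$$\alpha(\Sigma,u,v)=\sup\{A:\ (w,V)\text{ is an obstruction}\}.$$
Informally, the $w_k$ are multipliers for the constraints $\|z_k\|\le1$, and $Ad$ is the number of samples whose effect the conductances imitate.

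The matrix $V^{-1/2}LV^{-1/2}$ has one zero eigenvalue and positive eigenvalues $\ell_2,\dots,\ell_K$. Thus $\mathrm{df}(t)=1+\sum_{k\ge2}t/(t+\ell_k)$, and
$$\mathrm{df}(t)\text{ increases, while }\mathrm{df}(t)/t\text{ and }(\mathrm{df}(t)-1)/t\text{ decrease.}\tag{5}$$
If $u\ne v$, any ladder with small enough conductances is an obstruction, so $\alpha\ge1$.

## 3 Theoretical results

We first evaluate $\alpha$, then show that it is the threshold for (3), and finally pass to noisy data.

### 3.1 Assumptions

The number of blocks $B\ge2$ and the positive constants $\phi_{\min},\phi_{\max},\xi,M$ are fixed. Everything else may vary with $d$.

**A1** Each $\Sigma^j$ has unit diagonal and eigenvalues in $[\phi_{\min},\phi_{\max}]$, and $\sigma\le1$.

**A2** For all relevant $j$, we have $\|\theta^j\|\le M$, $\|\theta^{j+1}-\theta^j\|\ge\xi$ and $\|u^j-u^{j-1}\|\ge\xi$.

**A3** For all $j$, we have $d/M\le|\mathcal B^j|\le Md$.

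The eigenvalue bounds concern only the covariates, so $\sigma$ may be small or zero. The last part of A2 excludes consecutive jumps in the same direction.

Call $(\Sigma,u,v)$ *admissible* if $\Sigma$ is as in A1, $\|u\|,\|v\|\in\{0,1\}$ and $\|u-v\|\ge\xi$. Put $\alpha_j=\alpha(\Sigma^j,u^{j-1},u^j)$. For a fixed $\eta\in(0,1)$, the model is

- *above the threshold* if $|\mathcal B^j|\ge(1+\eta)\alpha_jd$ for every $j$;
- *below the threshold* if $|\mathcal B^j|\le(1-\eta)\alpha_jd$ for some $j$.

### 3.2 The critical block length

**Theorem 1.** *Let $(\Sigma,u,v)$ be admissible and let $\alpha_0=\alpha(I,u,v)$.*

*(i) If $u=0$ or $v=0$, then $\alpha_0=\frac12+\frac\pi4$.*

*(ii) If $u$ and $v$ are unit vectors, then*
$$\alpha_0=\frac{\psi}{\sin\psi},\qquad\text{where }\psi\in(0,\pi)\text{ is the unique solution of }\ e^{\psi\tan(\psi/2)}\cos\psi=\langle u,v\rangle .$$

*(iii) In both cases, $\ 1+(\alpha_0-1)/\phi_{\max}\le\alpha(\Sigma,u,v)\le1+(\alpha_0-1)/\phi_{\min}$.*

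The next two lemmas connect $\alpha$ to random samples. In both, $(\Sigma,u,v)$ is admissible, $\alpha=\alpha(\Sigma,u,v)$, and $x_1,\dots,x_m$ are independent $\mathcal N(0,\Sigma)$ with $d/M\le m\le Md$.

**Lemma 1.** *If $m\ge(1+\eta)\alpha d$, then w.h.p. there is a walk from $u$ to $v$ with $\|r\|\le C$, with $\|z_i\|<1$ for $0<i<m$, and with*
$$\|z_i\|\le1-c\min(i,m-i)/d\qquad\text{whenever }\min(i,m-i)\ge\log d .$$

**Lemma 2.** *If $m\le(1-\eta)\alpha d$, then w.h.p. there are vectors $h_i\perp x_i$ with $\max_i\|h_i\|\le C$ and*
$$\mathrm{TV}(h)+\langle u,h_1\rangle-\langle v,h_m\rangle\le-c .$$

**Theorem 2.** *Assume A1–A3 and $\sigma=0$. Above the threshold, w.h.p. $\beta$ is the unique solution of (3). Below the threshold, w.h.p. $\beta$ is not a solution of (3).*

So above the threshold, the number of blocks, all boundaries and all neighborhoods of $a$ are recovered exactly. The threshold depends on the directions of the jumps but not on their sizes.

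The choice of the $\ell_2$ norm is essential, as the following proposition shows. It places no upper bound on the block length.

**Proposition 1.** *Assume A1 and $\sigma=0$, and let the last jump change $s$ coefficients. Replace $\mathrm{TV}(b)$ in (3) by $\sum_i\|b_{i+1}-b_i\|_1$. Then $\beta$ is a solution with probability at most $2|\mathcal B^B|\exp(-s/(4\pi\phi_{\max}))$.*

This proposition concerns exact recovery only. It does not say that the error of $\ell_1$ fusion is large.

### 3.3 Neighborhood estimation under noise

For $i\in\mathcal B^j$, let $\Delta_i=\min(i-T_{j-1}+1,\,T_j-i)$ be the distance from $i$ to the outside of its block. Set
$$\zeta_0=\sigma+n^{3/2}\lambda_2/\lambda_1,\qquad\zeta=\zeta_0+\lambda_1/n .$$

**Theorem 3.** *Assume A1–A3. W.h.p. the following hold simultaneously for all $\lambda_1>0$, all $\lambda_2\ge0$ and all solutions of (2).*

*(i) Above the threshold, $\|\hat\beta_i-\beta_i\|\le C\zeta n/\Delta_i$ whenever $\Delta_i\ge\log d$. If $\zeta\le1$, then also*
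$$\frac1n\sum_i\|\hat\beta_i-\beta_i\|^2\le C\Big(\zeta+\frac{\log n}n\Big).$$

*(ii) Below the threshold, if $\zeta_0\le c$, there is a block on which $\|\hat\beta_i-\beta_i\|\ge c$ at every time point.*

For example, take $\lambda_2=0$ and any $0<\lambda_1\le\sigma n$, and let $\theta_{\min}$ be the smallest nonzero coefficient in absolute value. Above the threshold, discarding the entries of $\hat\beta_i$ smaller than $\theta_{\min}/2$ in absolute value gives the correct neighborhood at all but a fraction $O(\sigma/\theta_{\min}+\log n/n)$ of the time points. Below the threshold, no choice of $\lambda_1$, even a data-dependent one, makes the error vanish with $\sigma$. This parallels the noise-sensitivity transition for the Lasso (Donoho et al., 2011).

## 4 Numerical values

Evaluating the formulas of Theorem 1 gives the following critical lengths for uncorrelated covariates.

| Block | Samples needed, divided by $d$ |
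|---|---|
| First or last | $\frac12+\frac\pi4\approx1.285$ |
| Between jumps at an angle tending to $0^\circ$ | tends to $1$ |
| Between jumps at $60^\circ$ | $\approx1.44$ |
| Between jumps at $90^\circ$ | $\frac\pi2\approx1.571$ |
| Between jumps at $120^\circ$ | $\approx1.66$ |
| Between jumps at $180^\circ$ | $\approx1.728$ |

Jumps that affect disjoint sets of edges are orthogonal, and so have threshold $\pi/2$. The hardest case is a change that is later undone. Nearly parallel jumps are the easiest, although in scalar denoising it is jumps of equal sign that trouble the fused Lasso (Rojas and Wahlberg, 2014).

## 5 Conclusion

We have determined how closely the jumps of a neighborhood can follow one another before $\ell_2$ fusion stops recovering them. Each block has its own critical length, set by its covariance and by the directions of the adjacent jumps.

The results concern one node at a time, and they are informative when that node is well predicted by the others. They treat the sparsity penalty as a perturbation. Methods that exploit sparsity can work with far shorter blocks when the neighborhoods are small (Rinaldo et al., 2021). The sharp threshold for (2) with larger $\lambda_2$ is not determined here.

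## 6 Proofs

### 6.1 Proof of Theorem 1

We use the classical product formula for a one-dimensional Green function, followed by a calibration argument. Until Step 5, $\Sigma=I$.

*Step 1: the Green function.* Place node $k$ at $s_k=w_1+\dots+w_{k-1}\in[0,R]$. Let $f_-$ and $f_+$ be positive, continuous, piecewise linear functions whose slopes jump by $V_kf_\pm(s_k)$ at each $s_k$ and nowhere else. Take $f_-$ constant to the left of $0$ and $f_+$ constant to the right of $R$. Then $f_-'\ge0\ge f_+'$. The Wronskian $f_-'f_+-f_-f_+'$ is a positive constant, which we scale to one. Substitution shows that
$$[(L+V)^{-1}]_{kl}=f_-(s_k)f_+(s_l),\qquad k\le l .$$

Put $g=f_-f_+$. Then
$$\frac{f_-'}{f_-}=\frac{1+g'}{2g},\qquad-\frac{f_+'}{f_+}=\frac{1-g'}{2g}.\tag{6}$$
Hence $|g'|\le1$, $g'(0-)=-1$ and $g'(R+)=1$. The derivative $g'$ jumps by $2V_kg(s_k)$ at $s_k$. Between nodes, $g''=2f_-'f_+'=-(1-g'^2)/(2g)$. Adding up the changes in $g'$ gives
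$$A=\sum_kV_kg(s_k)=1+\int_0^R\frac{1-g'^2}{4g}\,ds.\tag{7}$$

The rescaling $(w,V)\mapsto(tw,V/t)$ multiplies $F$, $R$ and the values of $g$ by $t$, and preserves $A$. We may therefore assume that $\min_{[0,R]}g=g(s_*)=1$. Define
$$\chi=g'\,\mathrm{sign}(s-s_*),\qquad N=\int_0^R(1-\chi)\,ds,\qquad J=\int_0^R\frac{1-\chi}{2g}\,ds .$$
Then $R=N+g(0)+g(R)-2$, and (6) gives $f_-(0)f_+(R)=e^{-J}$. Consequently
$$F-R=\begin{cases}2-N-g(R)&\text{if }\|u\|=1,\ v=0,\\ 2-N-2\rho e^{-J}&\text{if }\|u\|=\|v\|=1,\ \rho=\langle u,v\rangle.\end{cases}\tag{8}$$

*Step 2: a family of inequalities.* Fix $\kappa>0$ and let $Y=\sqrt{\kappa(g-1)}$. We have the identities
$$1-\chi^2=(1-\chi)(1-\kappa+\kappa g)+(1-\chi)(\chi-Y^2),$$
$$(1-\chi)(\chi-Y^2)=\chi(1-Y)^2-(\chi-Y)^2 .$$
Since $\chi\le1$, the left side of the second identity is nonpositive when $Y\ge1$. It is therefore always at most $\chi(1-Y)_+^2$. Divide the first identity by $4g$ and integrate on each side of $s_*$. By (7),
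$$A-1\le\frac{1-\kappa}2J+\frac\kappa4N+\Phi_\kappa(g(0))+\Phi_\kappa(g(R)),\tag{9}$$
where
$$\Phi_\kappa(x)=\int_1^x\frac{\big(1-\sqrt{\kappa(t-1)}\big)_+^2}{4t}\,dt .$$

Now consider the parabola $g_\kappa(s)=1+\kappa s^2/4$ on $[-2/\kappa,2/\kappa]$. It has $\chi=Y$ everywhere and $Y=1$ at both ends. So it gives equality in (9), with both $\Phi$ terms equal to $\Phi_\kappa(\infty)$. Write $\kappa=\cot^2(\psi/2)$ with $\psi\in(0,\pi)$. The values of $N$, $J$ and (7) for the parabola are $N_\kappa=2/\kappa$ and
$$J_\kappa=\int_0^1\frac{2(1-t)}{\kappa+t^2}\,dt=\psi\tan\frac\psi2-\log\Big(1+\frac1\kappa\Big),\qquad A_\kappa=1+\int_0^1\frac{1-t^2}{\kappa+t^2}\,dt=\frac\psi{\sin\psi}.$$
Subtracting the equality from (9), we obtain for every ladder and every $\kappa>0$
$$A\le A_\kappa+\frac{1-\kappa}2(J-J_\kappa)+\frac\kappa4\Big(N-\frac2\kappa\Big).\tag{10}$$

Define $\rho_\kappa=(1-1/\kappa)e^{J_\kappa}=e^{\psi\tan(\psi/2)}\cos\psi$. Differentiation gives
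$$\frac{d\rho_\kappa}{d\psi}=-e^{\psi\tan(\psi/2)}\,\frac{\sin\psi-\psi\cos\psi}{1+\cos\psi}<0,\qquad dA_\kappa=\frac{1-\kappa}2\,\frac{d\rho_\kappa}{\rho_\kappa}\quad(\kappa\ne1).\tag{11}$$
Thus $\rho_\kappa$ decreases from $1$ to $-\infty$ as $\psi$ runs over $(0,\pi)$, and the equation in (ii) has a unique solution.

*Step 3: upper bounds.* Let the ladder be an obstruction.

In case (i) we may assume $v=0$, by reversing the ladder. Take $\kappa=1$ in (9). The equality for the parabola gives $\Phi_1(\infty)=(\pi-3)/4$, and clearly $\Phi_1(x)\le(x-1)/4$. By (8),
$$A\le1+\frac{\pi-3}4+\frac{N+g(R)-1}4<\frac12+\frac\pi4 .$$

In case (ii) with $\rho\ge0$, choose $\kappa\ge1$ with $\rho_\kappa=\rho$. By (8),
$$\frac\kappa4\Big(N-\frac2\kappa\Big)<\frac{\kappa-1}2\big(1-e^{J_\kappa-J}\big)\le\frac{\kappa-1}2(J-J_\kappa).$$
Hence (10) gives $A<A_\kappa$.

If $\rho<0$, choose instead $\kappa=1/(1-\rho e^{-J})\in(0,1)$. Then $N<2/\kappa$ and $J-J_\kappa=\log(\rho/\rho_\kappa)$, so
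$$A<A_\kappa+\frac{1-\kappa}2\log\frac\rho{\rho_\kappa}.$$
By (11), the right side has derivative $\frac12\log(\rho_\kappa/\rho)$ in $\kappa$. Since $|\rho_\kappa|$ decreases on $(0,1)$, the right side is largest where $\rho_\kappa=\rho$. There it equals the claimed value.

*Step 4: sharpness.* The construction in Step 1 extends to a nonzero finite measure $V$ on an interval $[s_-,s_+]$. Before normalization,
$$f_-(s)=1+\int_{[s_-,s]}(s-t)f_-(t)\,V(dt),$$
the function $f_+$ satisfies the mirrored equation, and the Wronskian is $\int f_-\,dV$. Approximate $V$ weakly by ladders with nodes at both endpoints. The corresponding functions $f_\pm$ are uniformly bounded and Lipschitz by Gronwall's inequality, so they converge uniformly to the unique solutions of these equations. Hence $F$ and $A=\int g\,dV$ converge.

For (ii), take $\rho_\kappa=\rho$ and $V(ds)=(1+\kappa)\,ds/(4g_\kappa^2)$ on $[-2/\kappa,2/\kappa]$. The functions $f_\pm=\sqrt{g_\kappa}\exp(\mp\int_0^s dt/(2g_\kappa))$ solve $f''=Vf$ with the required boundary conditions and have Wronskian one. So $g=g_\kappa$, $A=A_\kappa$, and $F=R$ by (8).

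For (i), restrict this measure with $\kappa=1$ to $[-2,0]$, and add an atom of mass $\frac12$ at $0$. The same functions work. They give $F=g_1(-2)=2=R$ and $A=\frac\pi4+\frac12$.

Finally, multiply the conductances of the approximating ladders by a fixed $t<1$. By (4) and Cauchy–Schwarz, $F$ increases by at least $(1/t-1)\|u-v\|^2/\sum_kV_k$. Sufficiently fine approximations therefore become obstructions. By (5), $A$ is multiplied by at least $t$. Letting $t\uparrow1$ proves (i) and (ii).

*Step 5: general covariance.* If $(w,V)$ is an obstruction for $\Sigma$, then $(w,\phi_{\min}V)$ is one for $I$. Thus $\mathrm{df}(\phi_{\min})\le\alpha_0$, and (5) gives $\mathrm{df}(\phi_l)-1\le(\alpha_0-1)\phi_l/\phi_{\min}$. Conversely, if $(w,\phi_{\max}V)$ is an obstruction for $I$, then $(w,V)$ is one for $\Sigma$, and $\mathrm{df}(\phi_l)-1\ge(\mathrm{df}(\phi_{\max})-1)\phi_l/\phi_{\max}$. Averaging over $l$ and using $\mathrm{tr}\,\Sigma=d$ proves (iii). ∎

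### 6.2 Proof of Lemma 1

Lemma 6 in the Appendix gives walks in a slightly enlarged ball. To make room for this, we first move the endpoints inward by Kaczmarz projections (see Strohmer and Vershynin, 2009).

Let $m_0=\lceil\omega d\rceil$ for a small $\omega>0$. Until $\omega$ is fixed, constants do not depend on it. For $i\le m_0$ set
$$z_i=z_{i-1}-x_i\langle x_i,z_{i-1}\rangle/\|x_i\|^2,\qquad z_0=u .$$
If $u=0$, these vectors vanish. Otherwise, the variables $g_i=\langle x_i,z_{i-1}\rangle/\|\Sigma^{1/2}z_{i-1}\|$ are independent $\mathcal N(0,1)$. W.h.p. $d/2\le\|x_i\|^2\le2d$ for all $i$, and then
$$\|z_i\|^2\le\exp\Big(-\frac{\phi_{\min}}{2d}\sum_{l\le i}g_l^2\Big),\qquad r_i^2\le\frac{4\phi_{\max}g_i^2}d .$$
By the strong law of large numbers, w.h.p. $i/2\le\sum_{l\le i}g_l^2\le2i$ for all $\log d\le i\le m_0$. This gives the asserted bounds on $z_i$ for $i\le m_0$. It also gives $\sum_{i\le m_0}r_i^2\le C\omega$, so $\|z_{m_0}-u\|\le C\sqrt\omega$ by (K1).

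Run the same construction backward from $z_m=v$ with the last $m_0$ samples. Then
$$\varrho:=\max(\|z_{m_0}\|,\|z_{m-m_0}\|)\in[1-C\sqrt\omega,\ 1-c\omega].$$
Lemma 3 applies to $(\bar u,\bar v)=(z_{m_0},z_{m-m_0})/\varrho$ and gives $\alpha(\Sigma,\bar u,\bar v)\le(1+C\sqrt\omega)\alpha$. Since $1\le\alpha\le C$, we can fix $\omega$ so small that $\bar u\ne\bar v$ and
$$m-2m_0\ge\big(\alpha(\Sigma,\bar u,\bar v)+\eta/2\big)d .$$
The middle samples are independent of $(\bar u,\bar v)$. Conditionally on the other samples, Lemma 6 gives w.h.p. a walk from $\bar u$ to $\bar v$ with bounded coefficient norm, in the ball of radius $1+c\omega/2$. Multiplied by $\varrho$, it joins $z_{m_0}$ to $z_{m-m_0}$ in the ball of radius $1-c\omega/2$. As $m\le Md$, this proves the lemma. ∎

### 6.3 Proof of Lemma 2

By Lemma 4, some ladder $(w,V)$ in a fixed finite family has $F\ge R+c_0$ and $A\ge(1-\eta/2)\alpha$. Use $G(V)$ and $\gamma_k(V)$ from (15), and put $\mu_k=V_k\gamma_k(V)$. Since $V\otimes\Sigma\succeq cI$, we can fix $\tau>0$, uniformly over admissible triples, so that
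$$q'G(V)q\ge R+c_0/2,\qquad\sum_k\mu_k\ge(1-3\eta/4)\alpha .$$
Moreover, $c\le\mu_k\le\phi_{\max}V_k/(\tau+\phi_{\max}V_k)<1$. Divide the samples into $K$ consecutive groups with sizes $m_k$ proportional to $\mu_k$, up to rounding. For large $d$, we have $1\le m_k\le(1-c)\mu_kd$.

Apply Lemma 5 with every $\nu_k$ equal to a small constant $\nu$. The resulting conductances $\hat V$ satisfy $\hat V_k\gamma_k(\hat V)<\mu_k$ for large $d$. We claim that $\hat V\preceq V$. Otherwise, $t=\max_k\hat V_k/V_k>1$. The matrix $G(V)$ decreases in $V$, and $tG(tV)$ increases in $t$. So at a maximizing index,
$$\hat V_k\gamma_k(\hat V)\ge tV_k\gamma_k(tV)\ge V_k\gamma_k(V)=\mu_k,$$
which is a contradiction. Hence w.h.p. $q'Qq\ge R+c_0/4$.

Write $\tilde h=Qq=(\tilde h_1,\dots,\tilde h_K)$. Then $\|\tilde h\|\le2/\tau$ and $\tilde h'Q^{-1}\tilde h=q'\tilde h=q'Qq\le2/\tau$. It follows that
$$\|X_k\tilde h_k\|^2\le\frac{2\nu}\tau,\qquad2q'\tilde h-\sum_k\frac{\|\tilde h_{k+1}-\tilde h_k\|^2}{w_k}\ge R+\frac{c_0}4 .$$
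Let $\bar h_k$ be the projection of $\tilde h_k$ onto $\ker X_k$. Since $m_k\le(1-c)d$, (K1) gives $\|\bar h_k-\tilde h_k\|\le C\sqrt\nu$, with $C$ independent of $\nu$. For small $\nu$, the second inequality therefore holds for $\bar h$ with $c_0/8$ in place of $c_0/4$. Using $w+t^2/w\ge2t$, we obtain
$$\langle v,\bar h_K\rangle-\langle u,\bar h_1\rangle-\sum_k\|\bar h_{k+1}-\bar h_k\|\ge c_0/16 .$$
Set $h_i=\bar h_k$ for $i$ in group $k$. ∎

### 6.4 Proof of Theorem 2

Above the threshold, concatenate the walks from Lemma 1. This gives $z_0,\dots,z_n$ with $z_0=z_n=0$, $z_{T_j-1}=u^j$ and $\|r\|\le C$. Define
$$D(b)=\sum_{i<n}\big(\|b_{i+1}-b_i\|-\langle z_i,b_{i+1}-b_i\rangle\big).$$
Summation by parts and $D(\beta)=0$ give
$$\sum_{i<n}(1-\|z_i\|)\|b_{i+1}-b_i\|\le D(b)=\mathrm{TV}(b)-\mathrm{TV}(\beta)+\frac1{\sqrt d}\sum_ir_i\langle x_i,b_i-\beta_i\rangle.\tag{12}$$
If $b$ is feasible and $\mathrm{TV}(b)\le\mathrm{TV}(\beta)$, then (12) forces $b$ to be constant on each block. The covariates of each block span $\mathbb R^d$ almost surely, so $b=\beta$.

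Below the threshold, take $h$ from Lemma 2 on a short block and extend it by zero. At the adjacent jumps, apply
$$\|x+y\|\le\|x\|+\frac{\langle x,y\rangle}{\|x\|}+\frac{\|y\|^2}{2\|x\|}.$$
By A2, $\mathrm{TV}(\beta+th)\le\mathrm{TV}(\beta)-ct+Ct^2$ for $t>0$. For a small constant $t$, the path $b^*=\beta+th$ therefore satisfies
$$\langle x_i,b_i^*-\beta_i\rangle=0\ \text{ for all }i,\qquad\max_i\|b_i^*\|\le C,\qquad\mathrm{TV}(b^*)\le\mathrm{TV}(\beta)-c_1\tag{13}$$
with a constant $c_1>0$. ∎

### 6.5 Proof of Theorem 3

The constructions behind (12) and (13) do not involve the noise. We derive stability from the dual certificate in the manner of Burger and Osher (2004).

Split each block into a bounded number of consecutive groups of at most $d/2$ samples. On each group, let $\tilde b_i$ be the constant vector of least norm that solves $\langle x_i,\tilde b_i\rangle=\epsilon_i$ throughout the group. W.h.p. $\|\epsilon\|\le2\sigma\sqrt n$, and then (K1) gives $\max_i\|\tilde b_i\|+\mathrm{TV}(\tilde b)\le C\sigma$.

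Let $\hat\epsilon_i=y_i-\langle x_i,\hat\beta_i\rangle$. For $b=\beta$ or $b=b^*$, the path $b+\tilde b$ fits the data exactly, and $\sum_i\|b_i+\tilde b_i\|_1\le Cn^{3/2}$. Comparing objective values in (2) gives
$$\frac{\|\hat\epsilon\|^2}{2\lambda_1}+\mathrm{TV}(\hat\beta)\le\mathrm{TV}(b)+C\zeta_0.\tag{14}$$

For (ii), take $b=b^*$. When $\zeta_0$ is small, $\mathrm{TV}(\hat\beta)\le\mathrm{TV}(\beta)-c_1/2$. If every block contained an index with $\|\hat\beta_i-\beta_i\|<c_1/(4B)$, the triangle inequality would give $\mathrm{TV}(\hat\beta)>\mathrm{TV}(\beta)-c_1/2$. This proves (ii).

For (i), take $b=\beta$ and put $h=\hat\beta-\beta$, so that $\langle x_i,h_i\rangle=\epsilon_i-\hat\epsilon_i$. By (12) and (14),
$$\frac{\|\hat\epsilon\|^2}{2\lambda_1}+D(\hat\beta)\le C\zeta_0+\frac{C\|\hat\epsilon\|}{\sqrt n}\le C\zeta+\frac{\|\hat\epsilon\|^2}{4\lambda_1}.$$
Hence $D(\hat\beta)\le C\zeta$ and $\|\hat\epsilon\|^2\le C\lambda_1\zeta\le Cn\zeta^2$.

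Fix a block and let $I_t=\{i\in\mathcal B^j:\Delta_i\ge t\}$. By Lemma 1 and (12), the total variation of $h$ on $I_t$ is at most $C\zeta d/t$ for integers $t\ge\log d$. The interval $I=I_{\lceil\eta d/4\rceil}$ has at least $(1+\eta/2)d$ elements. Let $i_0$ be its first element, and expand $h_i-h_{i_0}$ into increments. By (K1) and the triangle inequality,
$$c\sqrt d\,\|h_{i_0}\|\le\Big(\sum_{i\in I}\langle x_i,h_{i_0}\rangle^2\Big)^{1/2}\le\|\epsilon-\hat\epsilon\|+C\sqrt d\;\mathrm{TV}(h|_I)\le C\sqrt d\,\zeta .$$
Together with the variation bound, this gives $\|h_i\|\le C\zeta n/\Delta_i$ for $\Delta_i\ge\log d$. If $\zeta\le1$, then (14) also gives $\|h_i\|\le\|h_{i_0}\|+\mathrm{TV}(\hat\beta)\le C$ throughout the block. Summing the square of the smaller available bound proves the last claim. ∎

## Appendix

### Technical results

**Lemma 3.** *Let $\Sigma$ have eigenvalues in $[\phi_{\min},\phi_{\max}]$, and let $\|u\|,\|v\|\in\{0,1\}$ with $\|u-v\|\ge\xi$. Suppose that $\|\bar u\|\le\|u\|$, $\|\bar v\|\le\|v\|$ and $\|\bar u-u\|,\|\bar v-v\|\le\delta<1$. Then for every ladder,*
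$$F\big(w,(1+C\delta)V;\Sigma,\bar u,\bar v\big)\le F(w,V;\Sigma,u,v).$$
*Consequently $\alpha(\Sigma,\bar u,\bar v)\le(1+C\delta)\,\alpha(\Sigma,u,v)$.*

*Proof.* Let $z$ attain (4), and write $\Delta z_k=z_k-z_{k-1}$. In an eigenbasis of $\Sigma$, truncating coordinate $l$ at $\pm\max(|u_l|,|v_l|)$ does not increase (4). So $\|z_k\|\le2$.

There are contractions $O_0,O_1$ within distance $\delta$ of $I$ with $O_0u=\bar u$ and $O_1v=\bar v$. For a unit vector take a plane rotation followed by a scaling, and for the zero vector take $I$. Put $\bar V=\sum_kV_k$, $t_k=\sum_{l\le k}V_l/\bar V$ and
$$\bar z_k=\big((1-t_k)O_0+t_kO_1\big)z_k .$$
This path joins $\bar u$ to $\bar v$ and satisfies
$$\|\bar z_k\|\le\|z_k\|,\qquad\|\Delta\bar z_k-\Delta z_k\|\le\delta\|\Delta z_k\|+4\delta V_k/\bar V .$$
By Cauchy–Schwarz,
$$\sum_k\frac{(V_k/\bar V)^2}{V_k}=\frac1{\bar V}\le\xi^{-2}\sum_k\frac{\|\Delta z_k\|^2}{V_k}.$$
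Thus the first sum in (4) does not grow, and the second grows by a factor of at most $1+C\delta$. This proves the first claim. The second follows from (5). ∎

**Lemma 4.** *There are a finite family of ladders and a constant $c_0>0$ such that, for every admissible triple in every dimension, some member has $F\ge R+c_0$ and $A\ge(1-\eta/2)\,\alpha(\Sigma,u,v)$.*

*Proof.* Round the eigenvalues of $\Sigma$ down to a grid $t_1,\dots,t_P$ in $[\phi_{\min},\phi_{\max}]$ with ratio $1+\delta$. For the rounded matrix, $A=\sum_l\pi_l\,\mathrm{df}(t_l)$, where $\pi$ lists the relative multiplicities. The value $F$ depends only on the Gram matrices of the projections of $u,v$ onto the eigenspaces. It can therefore be computed with $u,v\in\mathbb R^{2P}$ and covariance $\mathrm{diag}(t_l)\otimes I_2$.

The data $(\pi,u,v)$ now lie in a bounded set of fixed dimension. Choose a finite $\delta$-net of this set, using the $\ell_1$ distance for $\pi$. Dividing the conductances by $1+C\delta$ transfers an obstruction from a triple to a net point within distance $\delta$, or back, without decreasing $F$. This follows from (4) for the rounding and from Lemma 3 for the change in $(u,v)$. By (5), the numbers $\mathrm{df}(t_l)$ are within a factor $\phi_{\max}/\phi_{\min}$ of one another, and each transfer loses at most a factor $1+C\delta$ in $A$.

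For each net point, choose an obstruction whose value of $A$ is within a factor $1+\delta$ of the supremum, and divide its conductances by $1+C\delta$. These ladders form the required family when $\delta$ is small. For $c_0$ take the least value of $F-R$ among the chosen obstructions at their net points. ∎

For the next lemma fix $K$, resistances $w$, and numbers $\nu_1,\dots,\nu_K,\tau>0$. Let $\Sigma$ satisfy A1. Let $X_1,\dots,X_K$ have independent $\mathcal N(0,\Sigma/d)$ rows, where $X_k$ has $m_k$ rows and $1\le m_k\le Md$. In applications, the rows of $X_k$ are the vectors $x_i/\sqrt d$ of group $k$. Put $\Sigma_k=e_ke_k'\otimes\Sigma$ and
$$\begin{aligned}Q&=\Big((L+\tau I)\otimes I+\sum_k\nu_k^{-1}e_ke_k'\otimes X_k'X_k\Big)^{-1},\\ G(V)&=\big((L+\tau I)\otimes I+V\otimes\Sigma\big)^{-1},\qquad\gamma_k(V)=d^{-1}\mathrm{tr}\big(\Sigma_kG(V)\big).\end{aligned}\tag{15}$$
The lemma is a deterministic equivalent of a standard kind (Silverstein and Bai, 1995; Wagner et al., 2012). We include the usual leave-one-out proof.

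**Lemma 5.** *There are deterministic $\hat V_k>0$ such that, uniformly over $\Sigma$, the $m_k$ and bounded deterministic $q$,*
$$\hat V_k\big(\nu_k+\gamma_k(\hat V)\big)=m_k/d+o(1),\qquad q'Qq=q'G(\hat V)q+o_p(1).$$

*Proof.* Here implied constants may depend on $K,\nu,\tau$. Define $\bar\gamma_k=d^{-1}\mathbb E\,\mathrm{tr}(\Sigma_kQ)$, $\hat V_k=m_k/(d(\nu_k+\bar\gamma_k))$ and $G=G(\hat V)$. For a sample $i$ in group $k$, let $\tilde x_i=e_k\otimes x_i/\sqrt d$, and let $Q_i$ be $Q$ with this sample removed. All these inverses have norm at most $1/\tau$.

The difference $Q_i-Q$ has rank one, so $\mathrm{tr}(\Sigma_k(Q_i-Q))=O(1)$. For bounded deterministic vectors $a,b$, the Sherman–Morrison formula gives
$$a'(Q_i-Q)b=\frac{(a'Q_i\tilde x_i)(\tilde x_i'Q_ib)}{\nu_k+\tilde x_i'Q_i\tilde x_i}=O(1/d)\quad\text{in }L^2 .$$
By the Efron–Stein inequality, $a'Qb$ and $d^{-1}\mathrm{tr}(\Sigma_kQ)$ have variance $O(1/d)$. Conditionally on $Q_i$, the form $\tilde x_i'Q_i\tilde x_i$ has mean $d^{-1}\mathrm{tr}(\Sigma_kQ_i)$ and variance $O(1/d)$. It therefore equals $\bar\gamma_k+O(d^{-1/2})$ in $L^2$. By Cauchy–Schwarz,
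$$\mathbb E\,\frac{a'Q\tilde x_i\tilde x_i'Gb}{\nu_k}=\mathbb E\,\frac{a'Q_i\tilde x_i\tilde x_i'Gb}{\nu_k+\tilde x_i'Q_i\tilde x_i}=\frac{\mathbb E\,a'Q\Sigma_kGb}{d(\nu_k+\bar\gamma_k)}+O(d^{-3/2}).$$
Sum over $i$ and use $Q-G=Q(G^{-1}-Q^{-1})G$. The main terms cancel by the definition of $\hat V$, leaving $\|\mathbb EQ-G\|=O(d^{-1/2})$. Both claims follow. ∎

**Lemma 6.** *Let $\Sigma$ satisfy A1, and let $u\ne v$ have norm at most one. Suppose that $(\alpha(\Sigma,u,v)+\eta/2)d\le m\le Md$. For each fixed $\delta\in(0,1)$, w.h.p. $m$ independent $\mathcal N(0,\Sigma)$ samples admit a walk from $u$ to $v$ with $\max_i\|z_i\|\le1+C\delta$ and $\|r\|\le C_\delta$. The constant $C$ does not depend on $\delta$.*

*Proof.* Divide the samples into $K$ consecutive groups of nearly equal size, where $K=K(\delta)$ is chosen below. Consider variables $z_k,f_k\in\mathbb R^d$ and $r^k\in\mathbb R^{m_k}$ subject to
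$$z_0=u,\qquad z_K=v,\qquad z_k-z_{k-1}=X_k'r^k+f_k.\tag{16}$$
We want the following $2K$ convex functions to be at most about one:
$$\frac{\|z_k\|^2}{(1+\delta)^2}\ \ (1\le k<K),\qquad\frac{\|r^k\|^2}{\delta^2}\ \ (1\le k\le K),\qquad\frac K{\delta^2}\sum_k\|f_k\|^2.\tag{17}$$
A combination of them with positive weights has the form
$$\sum_kw_k\|z_k\|^2+\sum_k\nu_k\|r^k\|^2+\tau^{-1}\sum_k\|f_k\|^2,$$
and its total weight is $W=(1+\delta)^2R+\delta^2\sum_k\nu_k+\delta^2/(K\tau)$. By (K4), its minimum subject to (16) is $q'Qq$.

*Fixed weights.* Take $\hat V$ from Lemma 5, and write $G=G(\hat V)$ and $\gamma_k=\gamma_k(\hat V)$. We claim that $q'Gq\le W$ for large $d$. Suppose not. Then $F(w,\hat V)\ge q'Gq>R$, so $(w,\hat V)$ is an obstruction, and
$$\sum_k\hat V_k\gamma_k\le A(w,\hat V)\le\alpha(\Sigma,u,v).$$

For any $k$, write
$$q=\big[(e_k-e_1)\otimes u+(e_K-e_k)\otimes v\big]+e_k\otimes(v-u).$$
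The bracket equals $\sum_{l<k}(e_{l+1}-e_l)\otimes u+\sum_{l\ge k}(e_{l+1}-e_l)\otimes v$, so its squared $G$-norm is at most $R$ by (K4). The $k$-th diagonal block of $G$ has eigenvalues $[(L+\tau I+\phi_l\hat V)^{-1}]_{kk}$. These are within a factor $\phi_{\max}/\phi_{\min}$ of one another, and $\gamma_k$ is a weighted average of them. Therefore
$$\sqrt W<\sqrt{q'Gq}\le\sqrt R+C\sqrt{\gamma_k}\le\frac{\sqrt W}{1+\delta}+C\sqrt{\gamma_k}.$$
It follows that $\gamma_k\ge c\delta^2W\ge c\delta^4\sum_l\nu_l$ for every $k$. Lemma 5 also gives $\hat V_k\gamma_k\le2M/K$ for large $d$. Hence
$$\frac md=\sum_k\hat V_k\gamma_k+\sum_k\hat V_k\nu_k+o(1)\le\alpha(\Sigma,u,v)+\frac C{K\delta^4}+o(1).$$
Choose $K$ so that $C/(K\delta^4)<\eta/4$. This choice does not depend on the weights, and the last display then contradicts the assumption on $m$. The claim follows, and with it $q'Qq\le W+o_p(1)$.

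*All weights.* Given nonnegative weights with sum one, round each up to a positive multiple of $\delta/(2K)$. This does not decrease the minimum, and it yields one of finitely many weight vectors, each with $W\le1+\delta$. So w.h.p. the minimum is at most $1+2\delta$ for all convex combinations at once. By (K3), some solution of (16) makes every function in (17) at most $1+3\delta$. It satisfies
$$\|z_k\|\le1+C\delta,\qquad\|r^k\|\le2\delta,\qquad\sum_k\|f_k\|\le2\delta .$$

*The walk.* Stack the $X_k$ into a matrix $X$. Since $m\ge(1+\eta/2)d$, (K1) gives $\|X\|\le C$ and a vector $\tilde r$ with $X'\tilde r=\sum_kf_k$ and $\|\tilde r\|\le C\delta$. The coefficients $r=(r^1,\dots,r^K)+\tilde r$ define a walk from $u$ to $v$. At any time in group $k$, its distance from $z_{k-1}$ is at most
$$\sum_l\|f_l\|+\|X\|\big(\|r^k\|+\|\tilde r\|\big)\le C\delta .$$
Finally, $\|r\|\le2\delta\sqrt K+C\delta$. ∎

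### Proof of Proposition 1

Let $S$ be the support of $h_0=\theta^B-\theta^{B-1}$. After changing the signs of coordinates, $h_0$ is positive on $S$. Number the samples of the last block $1,\dots,m$.

Each of $\sum_{l\in S}(x_{i,l})_+$ and $\sum_{l\in S}(x_{i,l})_-$ has mean $s/\sqrt{2\pi}$ and is a $\sqrt{s\phi_{\max}}$-Lipschitz function of a standard Gaussian vector. By (K2), outside an event of the stated probability, every $x_i$ has entries of both signs on $S$.

Given $h_{i-1}$ positive on $S$, the sum $\langle x_i,h_{i-1}\rangle$ then has a positive part and a negative part. Multiply the coordinates contributing to the larger part by a factor in $(0,1]$ that balances the two. This gives $h_i\perp x_i$ with $0<h_i\le h_{i-1}$ on $S$. The path equal to $\theta^B-h_i$ on the last block, and to $\beta$ elsewhere, is feasible. It replaces the cost $\|h_0\|_1$ of the last jump by $\|h_0\|_1-\|h_m\|_1$, which is strictly smaller. ∎

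### Known results used

**(K1)** (Davidson and Szarek, 2001.) With probability at least $1-2e^{-t^2/2}$, all $\min(m,d)$ singular values of an $m\times d$ standard Gaussian matrix lie in $[\,|\sqrt m-\sqrt d|-t,\ \sqrt m+\sqrt d+t\,]$. Under A1, a matrix with $m\le Md$ independent $\mathcal N(0,\Sigma/d)$ rows therefore has norm at most $C$ w.h.p. If $|m/d-1|$ is bounded below, its least singular value is at least $c$ w.h.p.

**(K2)** (Gaussian concentration.) If $f$ is $\Lambda$-Lipschitz and $Z$ is standard Gaussian, then $\mathbb P[f(Z)\le\mathbb Ef(Z)-t]\le e^{-t^2/(2\Lambda^2)}$.

**(K3)** (Minimax theorem.) For finitely many real convex functions $f_l$ on a finite-dimensional affine space, $\inf_x\max_lf_l(x)=\sup_\pi\inf_x\sum_l\pi_lf_l(x)$, where $\pi$ ranges over probability vectors.

**(K4)** (Least-norm solutions.) If $H=\sum_lU_lU_l'$ is invertible, then $q'H^{-1}q=\min\{\sum_l\|a_l\|^2:\sum_lU_la_l=q\}$.
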